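# Minimax Cooperative Checkpointing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Periodic checkpointing, tuned to the mean time between failures, can be arbitrarily worse than the offline optimal. This paper determines how well any algorithm can do in the model of Oliner, Rudolph, and Sahoo. In that model a checkpoint takes constant time $C$, one is requested after every $I$ units of work, and failures do not depend on the algorithm's choices. If requests are continuously available ($I=0$) and the mean failure-free interval is $\mu>C$, the optimal expected competitive ratio over all distributions of that mean is the root $\kappa>1$ of $\kappa e^{1-\kappa}=1-C/\mu$. A randomized algorithm that knows only the mean attains this ratio, and on one explicit distribution no algorithm beats it. For $I>0$ we characterize the optimal ratio exactly when $C/I$ is an integer, and determine it within an additive constant whenever $C\ge I$. With no information about failures, the optimal randomized ratio is $\ln c+\gamma+e^{-\gamma}(\ln c)/c+O(1/c)$ as $c=C/I\to\infty$, where $\gamma$ is Euler's constant. The deterministic ratio is linear in $c$.*

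## 1. Introduction

The usual checkpoint period is computed from the mean time between failures, and it can fail completely when failures are not exponentially distributed. Oliner, Rudolph, and Sahoo [10] studied this weakness through *cooperative checkpointing*, in which the runtime system may decline an application's checkpoint requests. Their main theorem (Theorem 6 of [10]) concerns the algorithm $A_\lambda$ that checkpoints after every $\sqrt{2C\mu}$ units of work, where $C$ is the overhead and $\mu$ is the mean failure-free interval. It states that $A_\lambda$ is not competitive in expectation. Their remedy is to give the system the whole failure distribution.

That theorem rules out one algorithm. It leaves open what the best algorithm achieves with the mean alone, and how much the whole distribution adds. This paper proves that the whole distribution adds nothing to the guarantee, provided the algorithm may randomize and failures are independent of its random choices. When a checkpoint may start at any moment and $\mu>C$, the best guarantee in both settings is exactly the number $\kappa(\mu)>1$ defined by

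$$\kappa\,e^{1-\kappa}=1-\frac{C}{\mu}.\tag{1}$$

Under the same two assumptions we obtain the following comparison. Each entry is the exact supremum of the expected competitive ratio over distributions of mean $\mu$.

| Algorithm | Knows | Ratio |
|---|---|---|
| $A_\lambda$, with $p=C+\sqrt{2C\mu}$ | the mean | $\infty$ if $\mu\le(2+\sqrt3)C$, otherwise $\frac{p(\mu-C)}{(p-C)(\mu-p)}$ |
| best deterministic | the mean | $(\sqrt\mu+\sqrt C)/(\sqrt\mu-\sqrt C)$ |
| best randomized | the mean | $\kappa(\mu)$ |
| best of any kind | the distribution | $\kappa(\mu)$ |

We also treat requests spaced $I>0$ apart, as in [10]. The last two rows still agree with each other. Their common value is characterized by an explicit recursion when $C/I$ is an integer, and for all $C\ge I$ it equals $\min\{\kappa(\mu),\ln(C/I)\}+O(1)$. Here $\kappa(\mu)=\infty$ for $\mu\le C$. An algorithm that knows nothing about failures can achieve $\ln(C/I)+O(1)$ for $C\ge I$, an exponential improvement on the deterministic ratio $2+\lfloor C/I\rfloor$ of [10].

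## 2. Background

The period $\sqrt{2C\mu}$ is due to Young [13] and was refined by Daly [5]; Benoit et al. [2] survey its uses and limitations. For a known failure law, Toueg and Babaoğlu [12] select checkpoints optimally from a list of candidate locations. The model and the two competitive measures used here come from [10], which is the closest earlier work. That paper considers deterministic online algorithms only.

Several authors have treated unknown failure behavior. Ozaki et al. [11] develop min-max checkpoint placements using variational approximations. Bhatt et al. [3] study cycle-stealing, where work is likewise committed in blocks with a fixed overhead, against an adversary and against known interruption laws. For the related problem of scheduling inspections with a known mean lifetime, Beichelt [1] obtains periodic minimax strategies. Our Theorem 4, included for comparison, is a checkpointing analogue of that result. Other work on online checkpointing addresses varying overheads [14] or limited storage [4]. We know of no earlier determination of the randomized or distribution-aware ratios computed here.

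Three ingredients of our algorithms have precedents. Diamond [6] solves an inspection game by randomizing over a one-parameter family of schedules. Selecting many points with one uniform offset is systematic sampling [9]. A random threshold gives a logarithmic ratio in online search [7], and our first checkpoint is such a threshold. The additional difficulty in checkpointing is that the algorithm commits repeatedly, and every commitment delays all later ones.

## 3. Random-Phase Checkpointing

This section fixes the model and then describes the family of algorithms used throughout.

### 3.1. Terms and Definitions

The program has unlimited work to do. A *failure-free (FF) interval* starts at time $0$ and ends at the next failure. Downtime and recovery are excluded, since every algorithm pays them. A checkpoint halts the program for time $C>0$.

A deterministic algorithm $A$ is a finite or infinite sequence $0=w_0<w_1<w_2<\cdots$. Its $k$th checkpoint saves total work $w_k$ and completes at time $t_k=w_k+kC$. If $I>0$, every $w_k$ must be a multiple of $I$. We write $I=0$ for the case with no such restriction. A checkpoint that completes exactly at the failure counts as completed. The work saved in an FF interval of length $t$ is the *work function*

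$$W_A(t)=\sum_{k\ge1:\ t_k\le t}(t_k-t_{k-1}-C).\tag{2}$$

A randomized algorithm draws a deterministic one at the start of each FF interval, independently of the failures. Its work function is the expectation of (2).

Write $x^+=\max\{x,0\}$. The offline optimal saves $W_{OPT}(t)=I\lfloor (t-C)^+/I\rfloor$ if $I>0$, and $(t-C)^+$ if $I=0$. In both cases

$$t-C-I\le W_{OPT}(t)\le (t-C)^+.\tag{3}$$

### 3.2. Random-Phase Checkpointing

A *timetable* is a nondecreasing function $T:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$. Its *gain* is

$$G(v)=T(v)-T(v-1)-C.$$

The timetable is *legal* if, for every $v>0$, the gain is positive and, when $I>0$, a multiple of $I$. A legal timetable defines the *random-phase algorithm* $A_T$: draw $\xi$ uniformly from $(0,1]$, and complete checkpoints at the times $T(\xi),T(\xi+1),T(\xi+2),\dots$.

The analysis uses a parameter $\theta>0$. Throughout the paper,

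$$q=1-e^{-\theta},\qquad r=\theta/q,\qquad g(y)=re^{-\theta(1-y)}\quad(0\le y\le1).$$

The map $\theta\mapsto r$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$, and $g$ is a probability density. Define the moving average

$$J(v)=\int_0^1 g(y)\,T(v-y)\,dy.$$

Then $J(0)=0$ and $T(v-1)\le J(v)\le T(v)$.

**Lemma 1 (Phase Lemma)** *For every timetable, $J$ is locally Lipschitz and, almost everywhere,*

$$J'=rG-\theta\,(T-J-C/q).\tag{4}$$

*If $T$ is legal, then $W_{A_T}(t)=\int_{\{v>0:\,T(v)\le t\}}G(v)\,dv$.*

**Proof** We have $J(v)=re^{\theta(v-1)}\int_{v-1}^v e^{-\theta u}T(u)\,du$. Hence $J$ is locally Lipschitz, with $J'(v)=\theta J(v)+re^{-\theta}T(v)-rT(v-1)$ almost everywhere. Substituting $re^{-\theta}=r-\theta$ and $rC=\theta C/q$ gives (4).

For the second claim, the $k$th term of (2) is $G(\xi+k-1)$, and $\xi+k-1$ is uniform on $(k-1,k]$. Take expectations and sum over $k$. □

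## 4. Algorithmic Analysis

We first construct algorithms whose work functions lie above a given line. We then develop the tools that relate such lines to expected competitive ratios.

### 4.1. Worst-Case Competitive Analysis

**Definition 1** *A randomized algorithm $A$ is $\alpha$-competitive if $W_{OPT}(t)\le\alpha W_A(t)$ for all $t$. For $I>0$ and $c=C/I$, let $\alpha^*(c)$ be the infimum of the achievable $\alpha$.*

By summation over FF intervals, this guarantee extends to every fixed failure sequence.

When $I=0$, a work function can follow a line exactly. Let $Y_1,Y_2,\dots$ be independent with density $g$, put $a=C/q$, and define

$$T_\theta(v)=a\sum_{n\ge0}P(Y_1+\dots+Y_n<v).\tag{5}$$

Since $E[e^{-\theta Y_1}]=re^{-\theta}<1$, the $n$th probability is at most $e^{\theta v}(re^{-\theta})^n$, and the sum converges.

**Lemma 2** *For $I=0$, the timetable $T_\theta$ is legal and maps $(0,\infty)$ continuously and strictly increasingly onto $(a,\infty)$. Its random-phase algorithm has work function $(t-a)^+/r$.*

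**Proof** Conditioning on $Y_1$ gives

$$T_\theta(v)=a+J(v)\qquad(v>0).\tag{6}$$

Since $J(v)\ge T_\theta(v-1)$, we get $G(v)\ge a-C>0$. By (4) and (6), $J'=rG$ almost everywhere on $(0,\infty)$. Thus $T_\theta(v)=a+r\int_0^vG$ for $v>0$. The remaining claims follow from this identity and Lemma 1. □

Now let $I>0$, and rescale time so that $I=1$. Suppose that $C=c$ is a positive integer, so that checkpoints complete at integer times. For real $a\ge c$ and $r>1$, call $(a,r)$ *attainable* if some randomized algorithm has $W_A(m)\ge(m-a)/r$ for every integer $m\ge0$. Attainability is preserved when $r$ increases. Define

$$\rho(a)=\inf\{r>1:(a,r)\text{ is attainable}\}.$$

In particular, $\alpha^*(c)=\rho(c)$.

The *greedy recursion* for $(a,r)$ sets $N_j=0$ for integers $0\le j\le a$. For each integer $m>a$ in turn, $N_m$ is the least $x\ge N_{m-1}$ such that

$$\Phi_m(x):=\sum_{j=0}^{m-1}\min\{1,\,x-N_j\}-cx\ \ge\ \frac{m-a}{r}.\tag{7}$$

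If there is no such $x$, the recursion *stalls*; we then set $N_m=\infty$ and stop.

**Theorem 1** *Let $I=1$ and let $C=c$ be a positive integer. A pair $(a,r)$ is attainable if and only if its greedy recursion never stalls. In that case a random-phase algorithm attains it.*

**Proof** Suppose $A$ attains $(a,r)$. Let $M_j$ be the expected number of checkpoints it completes by time $j$. In any run, the last completion time up to $m$ (zero if there is none) equals the number of $j\in\{0,\dots,m-1\}$ for which some checkpoint completes in $(j,m]$. That event has probability at most $\min\{1,M_m-M_j\}$. Therefore

$$\frac{m-a}{r}\le W_A(m)\le\sum_{j=0}^{m-1}\min\{1,M_m-M_j\}-cM_m.$$

If $N_j\le M_j$ for all $j<m$, then $M_m\ge N_{m-1}$ and $x=M_m$ satisfies (7). By induction, $N_m\le M_m<\infty$ for every $m$.

For the converse we build a timetable, which is defined even if the recursion stalls. At the first step $\Phi_m(N_{m-1})=0$, and at later steps $\Phi_m(N_{m-1})=\Phi_{m-1}(N_{m-1})$. By induction and continuity, every successful step has $N_m>N_{m-1}$ and equality in (7).

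If no step stalls, then $N_m\to\infty$. Indeed, a finite limit $N$ would give $(m-a)/r\le\sum_{j<m}(N-N_j)=o(m)$. So in every case, setting $T=m$ on $(N_{m-1},N_m]$ defines a timetable on the whole line.

Let $v\in(N_{m-1},N_m]$. The value $T(v-1)$ is the least $j\ge0$ with $N_j\ge v-1$. Hence the left derivative of $\Phi_m$ at $v$ is

$$\#\{0\le j<m:N_j\ge v-1\}-c=m-T(v-1)-c=G(v).$$

Consequently, by the minimality of $N_m$,

$$Z(v):=a+r\int_0^vG=a+r\Phi_m(v)\le m=T(v).\tag{8}$$

Suppose step $m$ succeeds. The function $\Phi_m$ is concave and piecewise linear, and it is strictly below $\Phi_m(N_m)$ on $[N_{m-1},N_m)$. Its left derivative $G$ is therefore a positive integer on $(N_{m-1},N_m]$. As $Z(N_{m-1})\ge m-1$, we also have $T-Z\le1$ on that interval.

If all steps succeed, $T$ is legal, and Lemma 1 gives $W_{A_T}(m)=\Phi_m(N_m)=(m-a)/r$ for all $m>a$. □

**Remark** Finitely many steps locate $\rho(a)$ to any precision. A stall shows that $\rho(a)\ge r$. Suppose instead that step $M>a+p$ succeeds, where $p=\lceil rc/(r-1)\rceil$. Keep the checkpoints that complete by time $M$, and complete further ones at $M+p,M+2p,\dots$. Each of these saves at least $p-c\ge p/r$ new work, so $W(m)\ge(m-a-p)/r$ for $m\ge M$. Thus $\rho(a)\le r(M-a)/(M-a-p)$.

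A potential function shows that the first checkpoint almost decides whether the recursion survives.

**Theorem 2** *The function $\alpha^*$ is finite and nondecreasing. As $c\to\infty$ through the reals,*

$$\alpha^*(c)=\ln c+\gamma+e^{-\gamma}\,\frac{\ln c}{c}+O(1/c).$$

**Proof** Take $I=1$ and measure time by $s=t-c$. Then OPT saves $\lfloor s^+\rfloor$, independently of $c$, while the $k$th checkpoint completes at $s=w_k+(k-1)c$. So $\alpha^*$ is nondecreasing. It now suffices to treat integer $c$, because rounding $c$ changes the claimed expression by $O(1/c)$.

Run the recursion with $a=c$ and $r=\theta/q$. With $T$ and $Z$ from the preceding proof, put

$$\delta=T-Z,\qquad K=Z-J-c/q.$$

On $(0,\infty)$ we have $\delta\ge0$ by (8), and $\delta\le1$ if there is no stall. By (4), almost everywhere on $(0,\infty)$,

$$K'=\theta(K+\delta),\qquad\text{and}\qquad K(0)=-\frac{c}{e^\theta-1}.\tag{9}$$

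*If $K(1)\ge0$, there is no stall.* By (9), $e^{-\theta v}K(v)$ is nondecreasing, so $K\ge0$ on $[1,\infty)$. A stall at step $m$ would give $J(v)=m\ge Z(v)$ for large $v$, and hence $K(v)<0$.

*If there is no stall, then $K(1)\ge-1$.* In this case $e^{-\theta v}(K(v)+1)$ is nonincreasing by (9). Also $K\ge-1-c/q$, because $J\le T\le Z+1$. Letting $v\to\infty$ gives $K(1)+1\ge0$.

It remains to estimate $K(1)$. Let $H_n=\sum_{j=1}^n1/j$. On $(0,1]$ the gain is $T-c$. So, within that range, step $c+n$ has length $1/(nr)$ and ends at $H_n/r$. It follows that $\delta(v)=\Delta(rv)$ for $0<v\le1$, where

$$\Delta(u)=n(H_n-u)\in[0,1]\qquad(H_{n-1}<u\le H_n).$$

The integral of $e^{-u}\Delta(u)$ over the $n$th piece is $ne^{-H_n}-(n-1)e^{-H_{n-1}}$. Summing gives $\int_0^\infty e^{-u}\Delta(u)\,du=e^{-\gamma}$.

Integrating (9) yields

$$qK(1)=(e^\theta-1)B-c,\qquad B=q\int_0^re^{-qu}\Delta(u)\,du.$$

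Moreover,

$$B-qe^{-\gamma}=q\int_0^\infty(e^{-qu}-e^{-u})\Delta(u)\,du-q\int_r^\infty e^{-qu}\Delta(u)\,du.$$

The right side is a difference of two numbers in $[0,e^{-\theta}]$. Since $(e^\theta-1)q=2\cosh\theta-2$, we obtain

$$\bigl|\,qK(1)-e^{-\gamma}(2\cosh\theta-2)+c\,\bigr|\le1.$$

Thus $(c,r)$ is attainable if $e^{-\gamma}(2\cosh\theta-2)\ge c+1$, and only if $e^{-\gamma}(2\cosh\theta-2)\ge c-2$. At the threshold, therefore, $e^\theta=e^\gamma c+O(1)$ and $\theta=\ln c+\gamma+O(1/c)$. Substitute these into $r=\theta+\theta/(e^\theta-1)$. □

### 4.2. Expected-Case Competitive Analysis

Let $F\ge0$ be the random length of an FF interval.

**Definition 2** *The expected competitive ratio of $A$ on $F$ is $\omega(A,F)=E[W_{OPT}(F)]/E[W_A(F)]$, with $0/0=1$ and $x/0=\infty$ for $x>0$. With $A$ ranging over randomized algorithms, let*

$$\omega^*(\mu)=\inf_A\ \sup_{E[F]=\mu}\omega(A,F),\qquad \omega^{\rm dist}(\mu)=\sup_{E[F]=\mu}\ \inf_A\ \omega(A,F).$$

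The first quantity is the best guarantee available from the mean alone. The second is the guarantee of the scheme proposed in [10], which sees the distribution before selecting an algorithm. Clearly $\omega^{\rm dist}\le\omega^*$.

The next lemma collects two standard facts about a known mean.

**Lemma 3** *(a) If $b'\le b<\nu\le E[X]<\infty$, then*

$$\frac{E[(X-b')^+]}{E[(X-b)^+]}\le\frac{\nu-b'}{\nu-b}.$$

*(b) Let $\mu>0$ and $h:[0,\infty)\to\mathbb R$. Suppose $E[h(F)]\ge0$ whenever $F$ has mean $\mu$ and takes at most two values. Then there is a real $\beta$ with $h(t)\ge\beta(t-\mu)$ for all $t\ge0$. If $h(0)=0$, then $\beta\ge0$.*

**Proof** In (a), the numerator exceeds the denominator by at most $b-b'$, and the denominator is at least $\nu-b$.

In (b), the hypothesis gives $h(\mu)\ge0$, and $h(s)/(s-\mu)\le h(t)/(t-\mu)$ whenever $s<\mu<t$. Let $\beta$ be the supremum of the left side over $0\le s<\mu$. □

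The timetable of Lemma 2 also supplies the hardest failure distribution. Let $X$ be exponential with rate $\theta$, and put $F_\theta=T_\theta(X)$.

**Lemma 4** *The mean of $F_\theta$ is*

$$\mu_\theta=\frac{a}{1-re^{-\theta}}=\frac{C}{1-(1+\theta)e^{-\theta}},\qquad\text{where }a=C/q.$$

*For every $I\ge0$ and every algorithm $A$, we have $E[W_A(F_\theta)]\le e^{-\theta}\mu_\theta$.*

**Proof** Taking $X$ independent of the $Y_i$, we have $P(Y_1+\dots+Y_n<X)=(re^{-\theta})^n$. Summing in (5) gives the mean.

Let $S(t)=P(F_\theta\ge t)$. We claim that, for $0\le s<t$,

$$(t-s-C)\,S(t)\le e^{-\theta}\int_s^tS(u)\,du.\tag{10}$$

If $t\le a$, then $S=1$ on $[0,t]$. The claim reads $q(t-s)\le C$, which holds because $qa=C$.

Otherwise $t=T_\theta(v)$ for some $v>0$, and $S(t)=e^{-\theta v}$. Then

$$
\begin{aligned}
\int_s^tS(u)\,du&=\int_{-\infty}^\infty\bigl(\min\{T_\theta(u),t\}-s\bigr)^+\,\theta e^{-\theta u}\,du\\
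&\ge\int_{v-1}^\infty\bigl(\min\{T_\theta(u),t\}-s\bigr)\,\theta e^{-\theta u}\,du\\
&=(t-s)e^{-\theta(v-1)}-\int_{v-1}^v\bigl(t-T_\theta(u)\bigr)\,\theta e^{-\theta u}\,du\\
&=e^{-\theta(v-1)}\Bigl(t-s-q\bigl(T_\theta(v)-J(v)\bigr)\Bigr).
\end{aligned}
$$

Both sides of the first line equal $E[(\min\{F_\theta,t\}-s)^+]$, since the integrand on the right vanishes for $u\le0$. The last line uses the substitution $u=v-y$. By (6), $q(T_\theta(v)-J(v))=C$, which proves (10).

For a deterministic algorithm, (2) and (10) give

$$E[W_A(F_\theta)]=\sum_{k\ge1}(t_k-t_{k-1}-C)\,S(t_k)\le e^{-\theta}\int_0^\infty S(u)\,du=e^{-\theta}\mu_\theta.$$

Averaging extends the bound to randomized algorithms. □

For $I>0$ we use the following case of Fan's minimax theorem [8]. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If $f:\mathcal X\times\mathcal Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_{\mathcal X}\inf_{\mathcal Y}f=\inf_{\mathcal Y}\max_{\mathcal X}f$.

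**Lemma 5** *If $I>0$, then $\omega^*(\mu)=\omega^{\rm dist}(\mu)$ for every $\mu>0$.*

**Proof** Encode a deterministic algorithm by the binary sequence of its answers to the requests. The randomized algorithms form the weak* compact convex set $\mathcal X$ of probability measures on $\{0,1\}^{\mathbb N}$. Let $\mathcal Y$ be the set of distributions on $[0,\infty)$ with mean $\mu$. For $\alpha>\omega^{\rm dist}(\mu)$, put

$$f(A,F)=E[\alpha W_A(F)-W_{OPT}(F)].$$

The value $W_A(t)$ is at most $t$ and depends on finitely many digits. By dominated convergence, $f(\cdot,F)$ is continuous on $\{0,1\}^{\mathbb N}$, and hence on $\mathcal X$.

The choice of $\alpha$ gives $\inf_{\mathcal Y}\max_{\mathcal X}f\ge0$. By Fan's theorem, a single $A$ has $f(A,F)\ge0$ for all $F\in\mathcal Y$. Hence $\omega^*(\mu)\le\alpha$. □

## 5. Conclusions and Contributions

This section proves the main theorem, compares it with deterministic and periodic checkpointing, and evaluates the comparison for the Blue Gene/L parameters of [10]. Recall that $\kappa(\mu)$ is defined by (1).

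**Theorem 3 (Main Theorem)**

*(a) If $I=0$ and $\mu>C$, then*

$$\omega^*(\mu)=\omega^{\rm dist}(\mu)=\kappa(\mu).$$

*With $\theta=\kappa(\mu)-1$, the algorithm $A_{T_\theta}$ has ratio at most $\kappa(\mu)$ on every distribution with finite mean at least $\mu$. The distribution $F_\theta$ has mean $\mu$, and no algorithm has a smaller ratio on it.*

*(b) If $I>0$, then $\omega^*(\mu)=\omega^{\rm dist}(\mu)$. This value is $\alpha^*(C/I)$ for $0<\mu\le C+I$. For $\mu>C+I$,*

$$\sigma\,\kappa(\mu)\le\omega^*(\mu)\le\frac{\kappa(\mu-I)}{\sigma},\qquad\text{where }\sigma=1-\frac{I}{\mu-C}.\tag{11}$$

*(c) If $I=1$, $C=c$ is a positive integer, and $\mu>c+1$, then*

$$\omega^*(\mu)=\inf_{c\le a<\mu-1}\ \frac{\mu-1-c}{\mu-1-a}\,\rho(a),$$

*where $\rho(a)$ is the threshold of the greedy recursion in Theorem 1.*

**Proof** (a) Write $\kappa=\kappa(\mu)$, $\theta=\kappa-1$, and $a=C/q$. By (1) and Lemma 4, $\mu_\theta=\mu$, and

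$$\mu-C=\kappa e^{-\theta}\mu,\qquad \mu-a=re^{-\theta}\mu.\tag{12}$$

If $E[F]\ge\mu$, Lemmas 2 and 3(a) give

$$\omega(A_{T_\theta},F)=r\,\frac{E[(F-C)^+]}{E[(F-a)^+]}\le r\,\frac{\mu-C}{\mu-a}=\kappa.$$

On $F_\theta$, which always exceeds $C$, OPT saves $\mu-C=\kappa e^{-\theta}\mu$ in expectation. By Lemma 4, no algorithm saves more than $e^{-\theta}\mu$. Hence $\kappa\le\omega^{\rm dist}(\mu)\le\omega^*(\mu)\le\kappa$.

(b) The equality is Lemma 5, and $\omega^*(\mu)\le\alpha^*(C/I)$ holds for every $\mu$. Suppose $A$ has ratio at most $\alpha$ on all distributions of mean $\mu$. Lemma 3(b) gives $\beta\ge0$ with

$$\alpha W_A(t)-W_{OPT}(t)\ge\beta(t-\mu)\qquad(t\ge0).\tag{13}$$

Let $\mu\le C+I$. The right side of (13) is nonnegative for $t\ge C+I$, and $W_{OPT}(t)=0$ for smaller $t$. So $A$ is $\alpha$-competitive, and $\omega^*(\mu)=\alpha^*(C/I)$.

Now let $\mu>C+I$. On the distribution $F_\theta$ of part (a), OPT saves at least $\mu-C-I=\sigma(\mu-C)$ in expectation, by (3). Lemma 4 and (12) give the lower bound in (11).

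For the upper bound, take the algorithm of part (a) for the mean $\mu-I$, with its parameters $a$ and $r$. Round each $w_k$ up to a multiple of $I$, and merge duplicates. The rounded $k$th checkpoint saves at least $w_k$ and completes by time $t_k+I$. The new work function is therefore at least $(t-I-a)^+/r$. By (3) and Lemma 3(a), the ratio is at most

$$r\,\frac{\mu-C}{\mu-I-a}=\kappa(\mu-I)\,\frac{\mu-C}{\mu-I-C}.$$

The equality is (12), applied to the mean $\mu-I$.

(c) Here $W_{OPT}(F)=(\lfloor F\rfloor-c)^+$. An algorithm attaining $(a,r)$ has $W_A(F)\ge(\lfloor F\rfloor-a)^+/r$. Lemma 3(a), with $X=\lfloor F\rfloor$ and $\nu=\mu-1$, gives the upper bound.

Conversely, take $A$, $\alpha$, and $\beta$ as in (13). Work functions are constant on $[m,m+1)$ for each integer $m\ge0$. Letting $t\uparrow m+1$ gives

$$\alpha W_A(m)\ge m-c+\beta(m+1-\mu)=(1+\beta)(m-a),\qquad a=\frac{c+\beta(\mu-1)}{1+\beta}.$$

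This $a$ lies in $[c,\mu-1)$, and $1+\beta=(\mu-1-c)/(\mu-1-a)$. Since $W_A(m)\le m$ for all $m$, we have $\alpha/(1+\beta)\ge1$. Every $r>\alpha/(1+\beta)$ therefore makes $(a,r)$ attainable. Hence $\alpha\ge(1+\beta)\rho(a)$, as required. □

**Remark** The guarantee in (a) needs no independence among failures. Apply it to the empirical distribution of any fixed finite sequence of FF intervals with average length at least $\mu$. The expected total saved work is then at least a $1/\kappa(\mu)$ fraction of that of OPT.

For $I>0$ and non-integer $C/I$, we do not determine the exact value. The bounds nevertheless fix it up to a constant for every mean.

**Corollary 1** *For all $C\ge I>0$ and $\mu>0$,*

$$\omega^*(\mu)=\min\{\kappa(\mu),\ \ln(C/I)\}+O(1),$$

*with an absolute implied constant, where $\kappa(\mu)=\infty$ for $\mu\le C$.*

**Proof** Take $I=1$ and $C=c$. Put $y=\mu-c$ and $y_0=2+\ln c$. For $y>0$, equation (1) says

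$$\kappa-\ln\kappa=1+\ln(1+c/y).$$

The left side increases on $[1,\infty)$, with slope at least $1/2$ beyond $2$. So a bounded change in the right side changes $\kappa$ by a bounded amount. At $y=y_0$ the right side is $y_0-\ln y_0+O(1)$, and therefore $\kappa(c+y_0)=\ln c+O(1)$.

For $y\ge y_0$ we have $\kappa(\mu)\le\ln c+O(1)=O(y)$ and $\kappa(\mu-1)=\kappa(\mu)+O(1)$. Since $\sigma=1-1/y$, the bounds (11) give $\omega^*(\mu)=\kappa(\mu)+O(1)$, as claimed.

Adding an atom at zero lowers the mean of a distribution without changing any ratio. Thus $\omega^*$ is nonincreasing in $\mu$. For $y<y_0$ it lies between $\omega^*(c+y_0)$ and $\alpha^*(c)$, both of which are $\ln c+O(1)$. In this range $\kappa(\mu)\ge\ln c-O(1)$, so the claim again follows. □

The last theorem measures the failure of $A_\lambda$ exactly and shows that Theorem 3(a) needs randomization when only the mean is known.

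**Theorem 4** *Let $I=0$ and $\mu>C$. For $p>C$, the periodic algorithm with $t_k=kp$ has*

$$\sup_{E[F]=\mu}\omega(A,F)=\frac{p(\mu-C)}{(p-C)(\mu-p)}$$

*if $p<\mu$, and the supremum is infinite otherwise. In particular, it is infinite for $A_\lambda$ exactly when $\mu\le(2+\sqrt3)C$. The least supremum among all deterministic algorithms is $(\sqrt\mu+\sqrt C)/(\sqrt\mu-\sqrt C)$. It is attained by $p=\sqrt{C\mu}$ and strictly exceeds $\kappa(\mu)$.*

**Proof** The periodic work function is $(p-C)\lfloor t/p\rfloor\ge(1-C/p)(t-p)^+$. For $p<\mu$, Lemma 3(a) gives the upper bound.

For $p\le\mu$ and $0<\varepsilon<p-C$, choose $F$ with mean $\mu$ supported on $\{kp-\varepsilon:k\ge1\}$. In expectation, OPT saves $\mu-C$ and the algorithm saves $(1-C/p)(\mu-p+\varepsilon)$. Let $\varepsilon\to0$. For $p>\mu$, take $F\equiv\mu$. The algorithm $A_\lambda$ has $p=C+\sqrt{2C\mu}$, which is at least $\mu$ exactly when $\mu\le(2+\sqrt3)C$.

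Now let any deterministic $A$ have ratio at most $\alpha$ on all distributions of mean $\mu$, and put $V=(\mu-C)/\alpha>0$. Then $E[W_A(F)]\ge V$ for all such $F$. By Lemma 3(b), $W_A(t)\ge V+b(t-\mu)$ for some $b$, and $t=0$ shows that $b>0$. So $A$ takes infinitely many checkpoints.

Put $a=\mu-V/b<\mu$. Letting $t\uparrow t_k$ gives $w_{k-1}\ge b(w_k+kC-a)$. Iterating from $w_0=0$, we find

$$\sum_{k=1}^nb^k(kC-a)\le0\qquad\text{for all }n.$$

This forces $b<1$ and, in the limit, $a\ge C/(1-b)$. Therefore

$$V=b(\mu-a)\le(1-C/a)(\mu-a)\le(\sqrt\mu-\sqrt C)^2.$$

This is the stated lower bound on $\alpha$, and $p=\sqrt{C\mu}$ attains it.

Finally, choose $\theta$ with $C/q=\sqrt{C\mu}=p$. Lemma 2 gives the work function $(t-p)^+/r$, where $1/r>e^{-\theta}=1-C/p$. By Lemma 3(a), this algorithm has a strictly better guarantee than the deterministic optimum. By Theorem 3(a), that guarantee is at least $\kappa(\mu)$. □

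**Remark** Theorem 6 of [10] is argued by moving one atom of the distribution to infinity. Theorem 4 delimits that argument. For $I=0$ and fixed $\mu>(2+\sqrt3)C$, rare long intervals still contribute to the expected saved work, and the ratio of $A_\lambda$ stays bounded.

Expanding the formulas shows the size of the gaps for $I=0$. As $\varepsilon=1-C/\mu\to0$, the best deterministic ratio is asymptotic to $4/\varepsilon$, whereas $\kappa\sim\ln(1/\varepsilon)$. As $\mu/C\to\infty$, each ratio exceeds $1$ by asymptotically a constant times $\sqrt{C/\mu}$. That constant is $3/\sqrt2$ for $A_\lambda$, $2$ for the best deterministic algorithm, and $\sqrt2$ for the optimum.

For a case analysis, take the Blue Gene/L estimates of [10], $C=360$ seconds and $\mu=1459$ seconds, with $I=0$. Over distributions of this mean, the worst ratio of $A_\lambda$ is about $20$. The best deterministic algorithm guarantees about $2.97$, and the random-phase algorithm guarantees $\kappa\approx1.95$. The latter starts its first checkpoint after between about $226$ and $1066$ seconds of work. In expectation it saves more than $38\%$ of the execution time on every such distribution, while $A_\lambda$ may save less than $4\%$. If requests arrive only every ten seconds, (11) places the optimal ratio between $1.93$ and $1.98$.

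In summary, for constant overhead and failures independent of the algorithm, this paper:

- Determines the optimal expected competitive ratio for $I=0$ and every $\mu>C$, with an explicit optimal algorithm and an explicit hardest distribution.
- Proves that the mean yields the same guarantee as the whole distribution, in that case and for every $I>0$, once randomization is allowed.
- Characterizes the optimal ratio exactly for integer $C/I$, and determines it within an additive constant for all $C\ge I>0$.
- Shows that randomization lowers the worst-case ratio from linear to logarithmic in $C/I$, and finds the optimum to within $O(I/C)$ as $C/I\to\infty$.
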